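# Active Learning of Causal Networks without Interventional Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Geng (2008) proved that the directed acyclic graphs (DAGs) left by an experiment on one variable form a chain graph, provided that the experiment reveals the direction of every edge at that variable. For quasi-experiments this proviso is a faithfulness assumption, and later extensions need similar assumptions when applied to data. We remove the assumption. We prove that the classes left by arbitrary single-variable quasi-experiments, with known or unknown targets, are exactly those obtained by restricting the parents of each node to a family closed under taking subsets. These classes need not be representable by any graph. Nevertheless, learning remains local, and polynomially many invariance tests find every identifiable arrow. With two targets per experiment, the problem becomes coNP-hard. We also give designs that succeed even if an adversary chooses how each mechanism changes. For almost every observational distribution, every quasi-experiment on a variable with $d$ levels leaves at most $d-1$ possible parent sets. We derive an optimal batch design and the exact worst-case price of quasi-experiments in sequential designs.

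**Keywords:** active learning, causal networks, faithfulness, Markov equivalence class, optimal design, quasi-experiment

## 1. Introduction

Directed acyclic graphs are a standard language for causal relations among variables (Pearl, 2000; Spirtes et al., 2000). Observational data generally determine a causal DAG only up to its Markov equivalence class, which is represented by a chain graph called the essential graph (Andersson et al., 1997). Experiments are needed to direct the remaining edges. Often an experimenter cannot set the value of a variable and can only disturb its conditional distribution, without controlling the form of the disturbance. This is called a quasi-experiment, or a soft intervention.

He and Geng (2008) developed active learning for experiments that reveal the directions of all edges at the manipulated variable. We call such experiments *ideal*. Their Theorem 6 states that the class left by an ideal experiment is again a chain graph with chordal components, so that learning can continue locally. They observed that a quasi-experiment need not be ideal, and for their designs they assumed that it changes the marginal distribution of every child of its target. Tian and Pearl (2001) made a similar assumption.

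Hauser and Bühlmann (2012) extended the chain graph representation to experiments with several targets, and Yang et al. (2018) proved that soft interventions give the same equivalence classes. These results say when two DAGs generate the same *set* of distributions. The particular distributions that an experimenter meets can also fit DAGs outside the class, and Yang et al. therefore assume for learning that the marginals of all descendants change. Squires et al. (2020) treat unknown targets under interventional faithfulness and give a two-variable example in which identification fails without it. Mazaheri et al. (2026) use hard interventions, learn the skeleton as well, and require changes only at the most immediate children. Work on optimal designs has largely taken experiments to be ideal (Kocaoglu et al., 2017; Lindgren et al., 2018; Choo et al., 2022).

In this paper, we assume only that each experiment changes the mechanism of one variable in some way. We determine exactly which DAGs remain possible, and exactly which sets of DAGs can arise in this manner. The chain graph theorem is false at this level of generality, but we show that local learning and efficient, complete orientation survive. We then ask when the experimenter can guarantee identification. The answer is a rank condition on the observational distribution, which can be examined before any experiment. This differs from the usual argument that faithfulness holds for almost all parameters (Meek, 1995): our design results hold for almost every observational distribution and *every* mechanism change. To our knowledge, neither the characterization nor these designs have been obtained before.

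Section 2 gives notation and defines post-intervention classes. Section 3 characterizes these classes and presents the orientation algorithm. Section 4 treats batch and sequential designs, and Section 5 gives a finite-sample consequence. Section 6 concludes. All proofs are in the Appendix.

## 2. Causal DAGs and Post-intervention Classes

Let $G$ be the true DAG on nodes $1,\dots,n$. Node $j$ carries a variable $V_j$ with a finite number $d_j\ge2$ of levels. There are no latent variables. The observational distribution $P$ is strictly positive and factorizes as

$$P(v)=\prod_j P(v_j\mid v_{pa_G(j)}).$$

We write $P_A$ for its marginal on a node set $A$.

The Markov equivalence class of $G$ is denoted by $[G]$. Its essential graph $G^*$ directs an edge exactly when all members of $[G]$ agree on it. We take $G^*$ as given. Faithfulness of $P$ is the usual means of learning $G^*$, but we do not otherwise need it.

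Let $N(j)$ be the set of nodes joined to $j$ by an undirected edge of $G^*$, and let $\Pi(j)$ be the set of nodes with an arrow into $j$ in $G^*$. The connected components of the undirected part of $G^*$ are its *chain components*. A node set, possibly empty, is *complete* if its members are pairwise adjacent. For $D\in[G]$, put $u_D(j)=pa_D(j)\cap N(j)$, so that $pa_D(j)=\Pi(j)\cup u_D(j)$. We use the following known facts.

**Lemma 1** *(Andersson et al., 1997; He and Geng, 2008; Chickering, 1995)*

(i) *$G^*$ is a chain graph. Each chain component induces an undirected chordal graph, and $\Pi(j)$ is the same for all its nodes.*

(ii) *The members of $[G]$ are exactly the graphs obtained from $G^*$ by orienting each chain component without directed cycles or v-structures. $P$ factorizes according to each of them.*

(iii) *If $D,D'\in[G]$ differ only by reversing an edge $i\to k$ of $D$, then that edge is covered, that is, $pa_D(k)=pa_D(i)\cup\{i\}$.*

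In particular, each $u_D(j)$ is complete. A distribution $Q\ne P$ is a *quasi-experiment on $i$ in $D$* if

$$Q(v)=q(v_i\mid v_{pa_D(i)})\prod_{j\ne i}P(v_j\mid v_{pa_D(j)})$$

for some conditional distribution $q$, which may have zeros. Suppose that we observe quasi-experiments $Q_1,\dots,Q_m$ in $G$. For each $e$ we know a set $T_e$ containing the target of $Q_e$. This set is a singleton for a known target and contains all nodes for a wholly unknown one.

**Definition 2** *A DAG $D\in[G]$ is compatible with experiment $e$ if $Q_e$ is a quasi-experiment in $D$ on some node of $T_e$. The post-intervention class $\mathcal C$ consists of the DAGs compatible with all experiments. The post-intervention essential graph $H$ has the skeleton of $G$ and directs an edge exactly when all members of $\mathcal C$ agree on it.*

Every member of $\mathcal C$ can generate the same distributions $P,Q_1,\dots,Q_m$. Thus $\mathcal C$ is precisely what can be identified without further assumptions.

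## 3. Learning Causal Structures via Arbitrary Quasi-experiments

In this section we first characterize $\mathcal C$ and then compute $H$. Finally we show why each experiment is restricted to one target.

### 3.1 Characterization of Post-intervention Classes

For a distribution $Q$, let $r=Q/P$. Let $R$ be the set of nodes $k$ such that changing $v_k$ alone can change $r(v)$. Then $r$ is a function of $v_R$. The locality of this ratio is familiar from work on mechanism shifts (for example, Chen et al., 2023). We need the following exact form.

**Lemma 3** *Let $Q\neq P$, $D\in[G]$ and $Z=pa_D(i)$. Then $Q$ is a quasi-experiment on $i$ in $D$ if and only if $R\subseteq Z\cup\{i\}$ and $Q_Z=P_Z$. In that case $i\in R$.*

A *hereditary system* $\Delta$ assigns to each node $j$ a family $\Delta_j$ of complete subsets of $N(j)$ that is closed under taking subsets. It defines the class

$$[G]_\Delta=\{D\in[G]:u_D(j)\in\Delta_j\text{ for all }j\}.$$

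The data give a particular system. Let $R_e$ be the set $R$ for $Q_e$. Put a complete set $X\subseteq N(j)$ in $\Delta_j$ when, for every $e$,

$$j\in R_e\subseteq\{j\}\cup\Pi(j)\cup X\quad\Longrightarrow\quad j\in T_e\ \text{ and }\ (Q_e)_{\Pi(j)\cup X}=P_{\Pi(j)\cup X}.\tag{1}$$

Our main result replaces Theorem 6 of He and Geng (2008) when experiments need not be ideal.

**Theorem 4**

(i) *For any single-target quasi-experiments, the system $\Delta$ defined by (1) is hereditary, and $\mathcal C=[G]_\Delta$.*

(ii) *Conversely, let $G$ be any DAG and $\Delta$ any hereditary system with $G\in[G]_\Delta$. There exist finite state spaces, a strictly positive $P$ faithful to $G$, and quasi-experiments with known targets such that $\mathcal C=[G]_\Delta$.*

Part (ii) shows that nothing stronger than heredity holds in general.

Knowledge that an undirected edge has the direction $k\to j$ is also a hereditary restriction: it removes from $\Delta_k$ the sets containing $j$. Hence the subclasses of He and Geng, and the interventional equivalence classes obtained when observational data are available, all have the form $[G]_\Delta$. Ideal experiments and background knowledge of edge directions can therefore be added to $\Delta$ in Section 3.2.

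The new classes go well beyond chain graphs. On the complete graph with four nodes, the restrictions $1\to2$ and $3\to4$ give a graph $H$ with the partially directed cycle $1\to2-3-1$. Its undirected part is a chordless four-cycle.

No other kind of mixed graph on the variables can represent all the classes either. On a complete graph with $g\ge3$ nodes, put $s=\lfloor(g-1)/2\rfloor$. Restrict only node 1, allowing all parent sets of size less than $s$ and an arbitrary collection of size $s$. This gives $2^{\binom{g-1}{s}}$ different classes, whereas there are only $2^{O(g^2)}$ mixed graphs.

**Example 1.** Let $G^*$ be a triangle and $V_j=(U_j,W_j)$. The vector $U$ has a positive distribution faithful to $G$. Independently, the signs $W_j\in\{-1,1\}$ have distribution $(1+\tfrac12w_1w_2w_3)/8$. For $j=1,2$, take $Q_j=(1+\tfrac12w_j)P$ with known target $j$.

By Lemma 3, $Q_j$ is compatible with a causal order exactly when $j$ is not last. Either experiment alone leaves four of the six DAGs and orients no edge. Together they identify $1\to3$ and $2\to3$. Yet in each experiment, every non-target keeps both its marginal distribution and its conditional distribution given the other variables. The tests in Theorem 7 of He and Geng therefore detect nothing. Assuming that the marginals of children change would place node 1 last, which is the one position that $Q_1$ excludes.

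### 3.2 Local Orientation

Two useful properties of Markov equivalence classes persist without the chain graph representation.

**Theorem 5**

(i) *For each connected component of the undirected part of $H$, choose a member of $\mathcal C$ and orient the undirected edges of that component as in the chosen member. The resulting graph belongs to $\mathcal C$.*

(ii) *If $D,D'\in\mathcal C$ differ on $t$ edges, then $t$ covered edge reversals transform $D$ into $D'$ without leaving $\mathcal C$.*

Part (i) says that the unresolved components can be treated separately after any number of experiments. Part (ii) extends the transformational theorem of Chickering (1995).

To compute $H$, we repeatedly delete a node that could be a sink. Sink elimination goes back to Dor and Tarsi (1992). Here heredity ensures that a deletable node stays deletable, so the deletion sequences form an antimatroid (Korte et al., 1991), and no backtracking is needed.

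---

**Algorithm 1** Finding all identifiable arrows in a chain component

**Input:** A chain component $\tau$ of $G^*$ and the membership test (1).

**Output:** The subgraph of $H$ on $\tau$.

For each $a\in\tau$:

1. Set $K=\tau$.
2. While some $j\in K\setminus\{a\}$ has $N(j)\cap K\in\Delta_j$, delete $j$ from $K$.
3. Record $b\to a$ for every $b\in N(a)\cap K$.

Return the recorded arrows and leave the other edges undirected.

---

**Theorem 6** *Algorithm 1 returns exactly the subgraph of $H$ on $\tau$. If $\tau$ has $g$ nodes and $h$ edges, it needs at most $g(g+h)$ membership tests, each involving at most $m$ comparisons of marginal distributions.*

The families $\Delta_j$ are never listed. Finding $R_e$ takes $n$ further tests, since $k\notin R_e$ exactly when the conditional distribution of $V_k$ given all other variables is unchanged wherever it is defined. For a known target $i$, only the variables in $\{i\}\cup N(i)\cup\Pi(i)$ are needed to find $R_e$.

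**Example 1 (continued).** For $a=3$, neither node 1 nor node 2 can be deleted, which gives $1\to3$ and $2\to3$. For $a=1$, we delete node 3 and then node 2, so no arrow into 1 is recorded. The case $a=2$ is symmetric.

### 3.3 Interventions on Two Variables

A *two-target* experiment may replace the conditional distributions of two specified nodes. Compatibility and $H$ are defined as before. For ideal experiments, additional targets cause no computational difficulty (Hauser and Bühlmann, 2012). For arbitrary experiments they do.

To compare the two cases we need a compact input format. Data are in *block form* if each variable is a vector of signs and the signs are partitioned into blocks of size at most three. The blocks are independent under each of $P,Q_1,\dots,Q_m$, and their distributions are given by rational tables.

**Theorem 7** *For data in block form, $H$ can be computed in polynomial time if every experiment has one target. With two known targets per experiment, deciding whether a given arrow belongs to $H$ is coNP-hard. This holds even if $G^*$ is complete, $P$ is faithful, and a member of $\mathcal C$ is supplied.*

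## 4. Optimal Designs of Quasi-experiments

From now on the experimenter chooses one target at a time, so targets are known. The new mechanism is arbitrary subject to $Q\ne P$. It may be chosen by an adversary who knows $P$, $G$ and the design. A quasi-experiment on $i$ is ideal when all DAGs compatible with it give $i$ the same parents.

### 4.1 Sufficient Interventions

A node set $S$ is *sufficient for $P$* if $|\mathcal C|=1$ for every true DAG in $[G]$ and every choice of one quasi-experiment on each node of $S$.

A *frame* $(i,k,Z)$ consists of an undirected edge $i-k$ of $G^*$ and a set $Z=\Pi(i)\cup X$, where $X\subseteq N(i)\cap N(k)$ is complete. Consider the $d_i\times d_k$ matrices $[P(v_i,v_k,z)]$, one for each value $z$ of $V_Z$. We say that $i$ *resolves* the frame if all these matrices have rank $d_i$, and that $k$ resolves it if they all have rank $d_k$. This is the finite form of the completeness condition used with instrumental variables (Newey and Powell, 2003).

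**Theorem 8** *For every strictly positive $P$ that factorizes according to $G$, the following hold.*

(i) *All quasi-experiments on $i$, in all members of $[G]$, are ideal if and only if $i$ resolves every frame whose edge contains $i$.*

(ii) *A set $S$ is sufficient if and only if every frame is resolved by an endpoint that belongs to $S$.*

We next bound the ambiguity left by an experiment that is not ideal. For a family $\Gamma$ of node sets, put

$$\omega(\Gamma)=\sum_{X\in\Gamma}\ \prod_{k\in X}(d_k-1),$$

where the empty product is 1.

**Definition 9** *Consider a node $i$, a complete set $Y\subseteq N(i)$, and a value $y$ of $V_{\Pi(i)\cup Y}$. Let $\Gamma$ be a nonempty family, closed under taking subsets, of sets $X\subseteq N(i)\setminus Y$ with $X\cup Y$ complete. We call $P$ regular if, for all such choices, the vectors*

$$\big(P(v_i,y,x)\big)_{v_i}\in\mathbb R^{d_i},\qquad X\in\Gamma,\quad x\text{ a value of }V_X,\tag{2}$$

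*span a space of dimension at least $\min\{d_i,\omega(\Gamma)\}$.*

**Theorem 10**

(i) *For fixed $G$ and fixed numbers of levels, $P$ is regular for Lebesgue almost all conditional probability tables.*

(ii) *If $P$ is regular, every quasi-experiment on $i$ leaves at most $d_i-1$ possible parent sets for $i$. The set $A$ of nodes whose edges with $i$ remain undirected satisfies*

$$\sum_{k\in A}(d_k-1)\le d_i-2.\tag{3}$$

Thus, for regular $P$, a quasi-experiment on $i$ orients every edge $i-k$ with $d_i\le d_k$. It is always ideal if $V_i$ is binary, or if all variables in its chain component have the same number of levels. In these cases the conclusion of He and Geng's Theorem 6 holds without any condition on the mechanism change.

**Example 2.** Let $G^*$ be a triangle with $(d_1,d_2,d_3)=(3,2,2)$, let node 1 be first in $G$, and let $P$ be regular. Some nonzero $f(v_1)$ is orthogonal to both columns of $[P(v_1,v_2)]$. For small $\varepsilon>0$, the quasi-experiment $(1+\varepsilon f)P$ on node 1 allows the parent sets $\emptyset$ and $\{2\}$. By Theorem 10 it allows no others. The remaining orders are $123$, $132$ and $213$, so $H$ is the partially directed cycle $1\to3-2-1$. With these numbers of levels, the chain graph property can therefore fail for almost every $P$.

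### 4.2 Optimization for Batch Interventions

For ideal experiments, the sufficient sets are the vertex covers of the undirected part of $G^*$ (Kocaoglu et al., 2017; Lindgren et al., 2018). Arbitrary quasi-experiments impose one further requirement. Let

$$F=\{i:d_i<d_k\text{ for some }k\in N(i)\}.$$

**Theorem 11** *Let $P$ be regular. A set is sufficient if and only if it contains $F$ and meets every undirected edge of $G^*$. A smallest sufficient set can be found in polynomial time. The intersection of all sufficient sets is $F$.*

In particular, for almost every $P$, disturbing each mechanism once in any way identifies the DAG. He and Geng's Theorem 9 states that no variable is indispensable when experiments are ideal. Here the indispensable variables are exactly those in $F$.

**Example 2 (continued).** Any two nodes suffice for ideal experiments. For arbitrary quasi-experiments, $F=\{2,3\}$ is the only optimal batch design.

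### 4.3 Optimization for Sequential Interventions

A sequential design can repair an ambiguous experiment: manipulate $i$, compute the set $A$ of Theorem 10, and then manipulate each node of $A$. Suppose that all numbers of levels lie between $d_{\min}$ and $d_{\max}$, and put

$$\rho=\left\lceil\frac{d_{\max}-1}{d_{\min}-1}\right\rceil.$$

**Theorem 12**

(i) *For regular $P$, this two-round procedure orients all edges at $i$ with at most $\rho$ quasi-experiments. Hence any sequential design that uses $t$ ideal single-variable experiments on $G$ can be carried out with at most $\rho t$ arbitrary quasi-experiments.*

(ii) *The factor $\rho$ is optimal. For all $2\le d_{\min}\le d_{\max}$ and $t\ge1$, there is a DAG $G$, with numbers of levels in this range, such that $t$ ideal experiments identify any member of $[G]$. For every strictly positive $P$ factorizing according to this $G$, an adversary can force every design that identifies $G$ to use at least $\rho t$ quasi-experiments.*

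Part (i) applies to the minimax and maximum entropy designs of He and Geng. It also applies to the design of Choo et al. (2022), which uses $O(\nu\log n)$ ideal experiments, where $\nu$ is the least number of ideal single-variable experiments that orient the true DAG. For regular $P$ we therefore obtain identification with $O(\rho\nu\log n)$ arbitrary quasi-experiments.

## 5. Finite Samples

Exact failures of faithfulness may be rare, but near failures also obstruct learning from samples (Uhler et al., 2013). A sufficient set protects against these as well. Below, distributions are viewed as vectors and $\|\cdot\|$ is the Euclidean norm.

**Theorem 13** *Let $P$ be known and let $S\neq\emptyset$ be sufficient for $P$. There are an estimator and a constant $\kappa>0$, depending only on $P$, $G^*$ and $S$, with the following property. Let $0<\alpha<1$, and suppose that the quasi-experiment $Q_i$ on each $i\in S$ satisfies $\|Q_i-P\|\ge\delta>0$. Given*

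$$M>\frac{4\big(1+\sqrt{\log(|S|/\alpha)}\big)^2}{\kappa^2\delta^2}$$

*independent observations from each $Q_i$, the estimator returns $G$ with probability at least $1-\alpha$.*

The bound depends on the experiments only through the overall size of their effects. The constant $\kappa$ can be small, and we make no claim about the running time of this estimator.

## 6. Conclusions

We characterized what single-variable quasi-experiments identify without interventional faithfulness. Hereditary families of parent sets take the place of chain graphs, and every nonempty class of this form can occur. Learning remains local, and all identifiable arrows can be found with polynomially many tests. For almost every observational distribution, the essential graph and the numbers of levels determine an optimal batch design, and sequential designs for ideal experiments carry over with the optimal factor $\rho$.

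We assumed a known essential graph, a positive observational distribution and no latent variables. The design results also use known targets. Theorem 7 shows that, unless $\mathsf P=\mathsf{NP}$, efficient and complete orientation from simultaneous interventions requires further assumptions.

## Appendix A. Proofs of Theorems

An ordering of a chain component $\tau$ is *perfect* if the earlier neighbors of each node form a complete set. Directing edges from earlier to later nodes in perfect orderings gives exactly the orientations of $\tau$ without directed cycles or v-structures. We first record two standard facts.

**Lemma 14**

(i) *Any ordering of a complete subset of $\tau$ is an initial segment of a perfect ordering.*

(ii) *A distribution of $(V_1,\dots,V_n)$ proportional to a product of positive functions, each depending on a complete subset of $\tau$, factorizes according to $G$.*

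**Proof** A node is simplicial if its neighbors form a complete set. A chordal graph is either complete or has two nonadjacent simplicial nodes (Dirac, 1961). Thus, as long as nodes outside the given complete set remain, one of them is simplicial. Delete such nodes successively, and list them after the given set in reverse order of deletion. This proves (i).

For (ii), the variables outside $\tau$ are uniform and independent of everything else. Take a perfect ordering that induces $G$ on $\tau$, and let $j$ be its last node. The factors involving $j$ involve only $j$ and $u_G(j)$. Hence the conditional distribution of $V_j$ given the earlier variables depends only on $u_G(j)$. Summing out $V_j$ replaces these factors by a function on the complete set $u_G(j)$. Continue by induction. ■

**Proof of Lemma 3.** If $r$ is a function of $(v_i,z)$, where $z=v_Z$, then

$$Q_Z(z)=P_Z(z)\sum_{v_i}r(v_i,z)P(v_i\mid z).\tag{4}$$

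A quasi-experiment on $i$ has $r=q(v_i\mid z)/P(v_i\mid z)$, so both conditions hold. Conversely, under the two conditions, (4) shows that $q(v_i\mid z)=r(v_i,z)P(v_i\mid z)$ is a conditional distribution. It yields $Q$. Finally, if the conditions hold and $i\notin R$, then (4) gives $r=1$, contrary to $Q\ne P$. ■

**Proof of Theorem 4.** (i) Let $X\in\Delta_j$ and $X'\subseteq X$. If the premise of (1) holds for $X'$, it holds for $X$. The conclusion for $X$ gives the conclusion for $X'$ by marginalization. Thus $\Delta$ is hereditary.

Fix $D\in[G]$ and an experiment $e$. We claim that exactly one node $j$ satisfies

$$j\in R_e\subseteq\{j\}\cup pa_D(j).\tag{5}$$

Let $i$ be the true target and $\tau$ its chain component. Lemma 3 applied to $G$ gives

$$i\in R_e\subseteq\{i\}\cup u_G(i)\cup\Pi(i).$$

So $R_e\cap\tau$ is nonempty and complete, and $R_e\setminus\tau\subseteq\Pi(i)$. Let $j$ be the last node of $R_e\cap\tau$ in a topological order of $D$. Since $\Pi(j)=\Pi(i)$, it satisfies (5). Two different nodes satisfying (5) would be parents of each other, which proves the claim.

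By Lemma 3, $Q_e$ can be a quasi-experiment in $D$ only on this node $j$. Moreover, $D$ is compatible with $e$ exactly when $j\in T_e$ and $(Q_e)_{pa_D(j)}=P_{pa_D(j)}$. This is (1) for $j$ and $X=u_D(j)$. At every other node, the corresponding premise is false. Taking all experiments together gives $\mathcal C=[G]_\Delta$.

(ii) Let $U=(U_1,\dots,U_n)$ have a strictly positive distribution on a finite space that is faithful to $G$. Such a distribution exists by Meek (1995).

Call $(j,X)$ *forbidden* if $X\subseteq N(j)$ is complete and $X\notin\Delta_j$. Such an $X$ is nonempty, because $\Delta_j$ is nonempty and hereditary. For each forbidden pair, introduce a new block of signs $(W_k)_{k\in X\cup\{j\}}$ with distribution

$$2^{-|X|-1}\Big(1+\tfrac12\,w_j\prod_{k\in X}w_k\Big).$$

All blocks and $U$ are mutually independent. Let $V_k$ consist of $U_k$ and all signs with index $k$, and let $P$ be the resulting distribution. It is strictly positive.

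Every proper subset of a block is uniformly distributed. In a topological order of $G$, only the last sign of the block therefore depends on earlier signs. Those signs belong to parents of its node, because $X\cup\{j\}$ is complete. Hence $P$ factorizes according to $G$. Any conditional independence among sets of the $V_k$ implies the same relation among the $U_k$, since the signs are independent of $U$. Hence $P$ is faithful to $G$.

For each forbidden pair $(j,X)$, take $Q=(1+\tfrac12w_j)P$ with known target $j$, where $w_j$ belongs to the block of that pair. Then $R=\{j\}$. For any node set $Z$ not containing $j$,

$$\frac{Q_Z}{P_Z}=1+\tfrac12E_P[W_j\mid V_Z]=\begin{cases}1+\tfrac14\prod_{k\in X}w_k,&X\subseteq Z,\\[2pt]1,&\text{otherwise.}\end{cases}$$

By Lemma 3, $D$ is compatible with $Q$ exactly when $X\not\subseteq u_D(j)$. By heredity, $u_D(j)$ contains no such forbidden $X$ exactly when $u_D(j)\in\Delta_j$. Thus $\mathcal C=[G]_\Delta$. In particular, all these distributions are quasi-experiments in $G$. ■

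Call an ordering of $\tau$ *admissible* if the set of earlier neighbors of each node $j$ belongs to $\Delta_j$. By Lemma 1(ii) and Theorem 4(i), the members of $\mathcal C$ are exactly the DAGs obtained by choosing an admissible ordering in every chain component.

**Proof of Theorem 5.** (i) Let $D$ be the resulting graph. The undirected edges of $H$ at a node $j$ all lie in one component. Thus all edges at $j$ are oriented as in a single member of $\mathcal C$, and $u_D(j)\in\Delta_j$. In particular, $D$ has no v-structure within a chain component of $G^*$.

Any two edges of a triangle share a node, so every triangle is also oriented as in a single member of $\mathcal C$. Hence $D$ has no directed triangle. A shortest directed cycle within a chain component would then have a chord, and either direction of that chord gives a shorter directed cycle. So there is no such cycle. Lemma 1(ii) gives $D\in[G]$, and hence $D\in\mathcal C$.

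(ii) We treat one chain component at a time. Let $\sigma$ and $\sigma'$ be admissible orderings for $D$ and $D'$. Suppose that they share a final segment, possibly empty, and let $K$ be the set of remaining nodes. Let $j$ be the last node of $K$ in $\sigma'$, so that $N(j)\cap K\in\Delta_j$.

Move $j$ to the end of $K$ in $\sigma$ by adjacent swaps. The earlier neighbors of $j$ always form a subset of $N(j)\cap K$, and other nodes can only lose an earlier neighbor. Every intermediate ordering is therefore admissible. Each swap either leaves the DAG unchanged or reverses one edge into its direction in $D'$. That edge is covered by Lemma 1(iii). The common final segment is now longer, and we repeat until the orderings coincide. ■

**Proof of Theorem 6.** Fix $a$, and let $K$ be the set remaining after Step 2. Let $D\in\mathcal C$. A sink $j$ of the subgraph of $D$ on $K$ has $N(j)\cap K\subseteq u_D(j)$, so $N(j)\cap K\in\Delta_j$. Since Step 2 has stopped, $j=a$. Thus $a$ is the only sink, and every other node of $K$ is an ancestor of $a$. Every recorded arrow $b\to a$ therefore belongs to $D$.

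Conversely, order $\tau$ by listing $K$ in a topological order of $G$, followed by the deleted nodes in reverse order of deletion. The earlier neighbors of $j\in K$ form a subset of $u_G(j)$. Those of a deleted node form the set accepted at its deletion. The ordering is admissible, and it gives $a\to b$ for every $b\in N(a)\setminus K$. Hence no unrecorded arrow into $a$ from $\tau$ belongs to $H$.

For each $a$, test every node once and retest it only after a neighbor is deleted. Each edge causes at most one retest, so there are at most $g+h$ tests for each $a$. ■

**Proof of Theorem 7.** In block form, $Q_e/P$ depends on a sign exactly when the ratio for its block does. Two marginals agree exactly when they agree in every block. Thus (1) can be checked in polynomial time, and Theorem 6 gives the first assertion.

For hardness, let $G^*$ be complete, so that its DAGs correspond to total orders. Give each pair of nodes $j,k$ its own block with distribution $(1+\tfrac12w_jw_k)/4$, unchanged in all experiments. Then any two variables are dependent given any set of other variables. Hence $P$ is faithful to every complete DAG.

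*Excluding one order of a triple.* For distinct nodes $a,k,b$, add a block with distribution $(1+\tfrac12w_aw_kw_b)/8$. Add the experiment $Q=(1+\tfrac12w_b)P$ with targets $\{a,b\}$. An order is compatible with $Q$ exactly when every non-target keeps its conditional distribution given its predecessors. By independence of the blocks, only the sign $W_k$ in this block needs checking. Under $Q$ the block has distribution

$$\tfrac18\big(1+\tfrac12w_aw_kw_b+\tfrac12w_b+\tfrac14w_aw_k\big).$$

The distribution of $W_k$ is unchanged given neither of the other signs, given $W_b$ alone, and given both. Given $W_a$ alone, it changes from $\tfrac12$ to $\tfrac12(1+\tfrac14w_aw_k)$. The experiment therefore excludes exactly the orders with $a<k<b$. Two such experiments can impose either of the constraints $x<\max(y,z)$ and $x>\min(y,z)$ on three distinct nodes.

*The reduction.* Deciding whether a 3-uniform hypergraph has a 2-coloring without a monochromatic edge is NP-complete (Lovász, 1973). Use its vertices as nodes, together with two nodes $o$ and $s$. For each hyperedge $\{x,y,z\}$, add new nodes $p,p',p''$ and impose

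$$p<\max(x,y),\qquad p'<\max(z,s),\qquad o<\max(p,p'),$$

$$p''>\min(x,y),\qquad o>\min(p'',z).$$

An order of the vertices together with $o$ and $s$ extends to a solution exactly when every hyperedge satisfies

$$\min(x,y,z)<o<\max(x,y,z,s).\tag{6}$$

Necessity follows by combining the inequalities. For sufficiency, insert $p$ just before $\max(x,y)$, insert $p'$ just before $\max(z,s)$, and insert $p''$ just after $\min(x,y)$.

Placing all vertices before $o$ and placing $s$ after $o$ satisfies (6). This supplies a member of $\mathcal C$, which we take as $G$. A solution with $s<o$ exists exactly when the vertices can be placed so that every hyperedge meets both sides of $o$. Therefore $o\to s$ belongs to $H$ exactly when the hypergraph is not 2-colorable. ■

For the remaining proofs, when $i\notin Z$, define the linear space

$$L_i(Z)=\Big\{f:\ f\text{ depends only on }(v_i,v_Z),\ \ \sum_{v_i}f(v_i,z)P(v_i,z)=0\text{ for all }z\Big\}.$$

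By Lemma 3 and (4), a distribution $Q$ is a quasi-experiment on $i$ in $D$ exactly when $Q/P-1$ is a nonzero member of $L_i(pa_D(i))$. This space is nonzero because $d_i\ge2$. Each nonzero member $f$ gives a quasi-experiment $(1+\varepsilon f)P$ for small $\varepsilon>0$. In particular, compatibility with an experiment on a known target depends only on the parent set of that target.

**Proof of Theorem 8.** We begin with two observations.

First, frames correspond to single-edge reversals within $[G]$. If two members differ only on $i-k$, Lemma 1 shows that $i$ and $k$ have the same set $Z$ of other parents and that $(i,k,Z)$ is a frame. Conversely, consider a frame with $Z=\Pi(i)\cup X$. Lemma 14(i) gives a perfect ordering beginning with $X,i,k$. Swapping $i$ and $k$ keeps it perfect and gives such a pair of DAGs.

Second, the parent sets of $i$ in this pair are $Z$ and $Z\cup\{k\}$. The intersection $L_i(Z)\cap L_i(Z\cup\{k\})$ consists of the functions $f(v_i,z)$ satisfying

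$$\sum_{v_i}f(v_i,z)P(v_i,v_k,z)=0\quad\text{for all }v_k,z.$$

It is zero exactly when $i$ resolves the frame. Thus some quasi-experiment on $i$ is compatible with both DAGs exactly when $i$ does not resolve the frame. The same holds for $k$.

(i) A frame that $i$ does not resolve gives a non-ideal experiment by these observations. Conversely, the class left by a non-ideal experiment contains DAGs with different parent sets for $i$. By Theorem 5(ii), it contains two DAGs differing on just one edge at $i$. Then $i$ does not resolve their frame.

(ii) Suppose that some experiments on $S$ leave $|\mathcal C|>1$. By Theorem 5(ii), $\mathcal C$ contains two DAGs differing on one edge. No endpoint in $S$ resolves their frame.

Conversely, suppose that no endpoint in $S$ resolves some frame, and take a corresponding pair of DAGs. For each endpoint in $S$, choose an experiment compatible with both. Every other node has the same parents in both DAGs, so choose its experiment arbitrarily. Both DAGs remain in $\mathcal C$, and $S$ is not sufficient. ■

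**Proof of Theorem 10.** (i) Fix $i,Y,y,\Gamma$ as in Definition 9, and put $\ell=\min\{d_i,\omega(\Gamma)\}$. Let $\mu$ be the uniform distribution on the whole state space. For each node $k$, choose functions $\phi_{k,0}=1,\phi_{k,1},\dots,\phi_{k,d_k-1}$ of $v_k$ that are orthonormal under $\mu$. The products

$$\prod_{k\in X}\phi_{k,t_k},\qquad X\in\Gamma,\quad1\le t_k<d_k,$$

are $\omega(\Gamma)$ orthonormal functions. Choose $\ell$ of them, $\chi_0=1,\chi_1,\dots,\chi_{\ell-1}$, and define the matrix

$$B(P)_{st}=\sum_{v:\ v_{\Pi(i)\cup Y}=y}\phi_{i,s}(v_i)\chi_t(v)P(v),\qquad0\le s,t<\ell.$$

Each column is the image, under one fixed linear map, of a linear combination of the vectors (2). So $\det B(P)\ne0$ implies that their span has dimension at least $\ell$.

This determinant is a polynomial in the free entries of the conditional probability tables of $G$. To see that it is not identically zero, take

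$$P_\varepsilon\ \propto\ \mu\prod_{s=1}^{\ell-1}(1+\varepsilon\phi_{i,s}\chi_s).$$

For small $\varepsilon>0$, this distribution is positive and factorizes according to $G$ by Lemma 14(ii). The product does not involve $\Pi(i)\cup Y$, and its mean under $\mu$ is $1+O(\varepsilon^2)$. Orthonormality gives

$$B(P_\varepsilon)=\mu(y)\big(\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)+O(\varepsilon^2)\big).$$

Its determinant is $\mu(y)^\ell\varepsilon^{\ell-1}(1+O(\varepsilon))$, which is nonzero for small $\varepsilon$. The zero set of a nonzero polynomial has measure zero, and there are finitely many choices of $i,Y,y,\Gamma$. This proves (i).

(ii) Let $Q$ be a quasi-experiment on $i$. Put $Y=R\cap N(i)$ and $Z_0=\Pi(i)\cup Y$. By Lemma 3, $Y\subseteq u_G(i)$, and $r$ depends only on $(v_i,v_{Z_0})$. Define

$$\Gamma=\{X\subseteq N(i)\setminus Y:\ X\cup Y\text{ is complete and }Q_{Z_0\cup X}=P_{Z_0\cup X}\}.$$

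This family is closed under taking subsets and contains $u_G(i)\setminus Y$. By Lemmas 3 and 14(i), the parent sets of $i$ in DAGs compatible with $Q$ are exactly the sets $Z_0\cup X$ with $X\in\Gamma$. Consequently $A=\{k:\{k\}\in\Gamma\}$.

Since $Q\ne P$, there is a value $y$ of $V_{Z_0}$ for which $f=r(\cdot,y)-1$ is a nonzero vector. For each $X\in\Gamma$ and each value $x$ of $V_X$,

$$\sum_{v_i}f(v_i)P(v_i,y,x)=Q(y,x)-P(y,x)=0.$$

The vectors (2) thus span a space of dimension at most $d_i-1$. Regularity forces $\omega(\Gamma)\le d_i-1$. Every set contributes at least 1 to $\omega(\Gamma)$, so $|\Gamma|\le d_i-1$. Keeping only the contributions of the empty set and the singletons gives (3). ■

**Proof of Theorem 11.** For a frame $(i,k,\Pi(i)\cup X)$, apply Definition 9 with $Y=X$ and $\Gamma=\{\emptyset,\{k\}\}$. Here $\omega(\Gamma)=d_k$, and the vector for $\emptyset$ is the sum of the columns of the frame's matrix. Every matrix of the frame therefore has rank $\min\{d_i,d_k\}$. Hence $i$ resolves the frame exactly when $d_i\le d_k$.

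Every undirected edge has a frame, with $X=\emptyset$. By Theorem 8(ii), $S$ is sufficient exactly when it contains the endpoint with fewer levels of each edge with $d_i\ne d_k$, and at least one endpoint of each edge with $d_i=d_k$. This is the stated condition.

A smallest such set is the union of $F$ and a minimum vertex cover of the undirected part of $G^*$ with $F$ deleted. That graph is chordal, so a maximum independent set, whose complement is such a cover, can be found in polynomial time (Gavril, 1972). Finally, for $j\notin F$, the set of all nodes other than $j$ is sufficient. The intersection of the sufficient sets is therefore $F$. ■

**Proof of Theorem 12.** (i) The first experiment orients all edges at $i$ except those to $A$. By (3), each $k\in A$ has $d_k<d_i$. Applying (3) to the experiment on $k$ shows that it orients $i-k$. The number of experiments is

$$1+|A|\le1+\left\lfloor\frac{d_{\max}-2}{d_{\min}-1}\right\rfloor=\rho.$$

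To run a design for ideal experiments, apply this procedure to each requested node and pass the directions of its edges to the design.

(ii) Let $G$ consist of $t$ disjoint stars directed away from their centers. Each center has $d_{\max}$ levels and has $\rho$ leaves with $d_{\min}$ levels. Ideal experiments on the $t$ centers orient every edge.

Consider one star, with center $c$ and leaves $1,\dots,\rho$. For each leaf $l$, the columns of $[P(v_c,v_l)]$ sum to the vector $P_{\{c\}}$. This vector and the columns for all $l<\rho$ therefore span a space of dimension at most

$$1+(\rho-1)(d_{\min}-1)\le d_{\max}-1.$$

Choose a nonzero $f(v_c)$ orthogonal to that space. Whenever $c$ is manipulated, the adversary returns $(1+\varepsilon f)P$ for a fixed small $\varepsilon>0$. For each leaf it returns any fixed quasi-experiment.

Let $G_l\in[G]$ be obtained by reversing $c\to l$. Only the parent sets of $c$ and $l$ change, so only experiments on these two nodes can exclude $G_l$. For $l<\rho$ we have $f\in L_c(\emptyset)\cap L_c(\{l\})$, so leaf $l$ itself must be manipulated. Excluding $G_\rho$ requires a further experiment, on $c$ or on leaf $\rho$. Each star thus requires at least $\rho$ experiments. ■

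**Proof of Theorem 13.** We may assume that $[G]$ has at least two members. Put $\Lambda_i(D)=\{fP:f\in L_i(pa_D(i))\}$.

For distinct $D,D'\in[G]$, some $i\in S$ has $\Lambda_i(D)\cap\Lambda_i(D')=\{0\}$. Otherwise every node of $S$ would admit an experiment compatible with both DAGs, contrary to sufficiency. For this $i$, compactness gives a positive lower bound on the distance from $\Lambda_i(D')$ to the unit vectors of $\Lambda_i(D)$. Let $\kappa$ be the least of these bounds over all ordered pairs $D,D'$.

Let $\widehat Q_i$ be the empirical distribution of the sample from $Q_i$. The estimator chooses $D\in[G]$ to minimize

$$\max_{i\in S}\operatorname{dist}\big(\widehat Q_i-P,\ \Lambda_i(D)\big).$$

We have $E\|\widehat Q_i-Q_i\|^2\le1/M$, and replacing one observation changes $\|\widehat Q_i-Q_i\|$ by at most $\sqrt2/M$. The bounded differences inequality (McDiarmid, 1989) gives

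$$\Pr\big(\|\widehat Q_i-Q_i\|>M^{-1/2}+x\big)\le e^{-Mx^2}\qquad(x>0).$$

By a union bound, with probability at least $1-\alpha$, all these errors are at most

$$\eta=\frac{1+\sqrt{\log(|S|/\alpha)}}{\sqrt M}<\frac{\kappa\delta}{2}.$$

Since $Q_i-P\in\Lambda_i(G)$, on this event the objective is at most $\eta$ at $G$ and at least $\kappa\delta-\eta>\eta$ at every other DAG. ■
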